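\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\renewcommand{\hbar}{\overline{h}}
\newcommand{\gbar}{\overline{g}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\size}{\operatorname{size}}
\newcommand{\BC}{\mathrm{BC}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\title{When can factorizable joint shift be refuted?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Factorizable joint shift (FJS) is the assumption that the density of the target distribution with respect to the source distribution is a function of the features times a function of the label. We ask what this assumption rules out when the source is known and the label space is general. We show that a labelled sample can tell a target apart from FJS if and only if the target violates certain cycle identities on the part of the source that is absolutely continuous with respect to the product of its marginals. For atomless marginals, FJS is therefore untestable exactly when the source is singular to this product. The hardness theorem of Shah and Peters for conditional independence is a special case. For nearly singular sources we prove a lower bound on the sample size, which grows exponentially with the dimension in Gaussian regression. Finally, FJS holds for all equivalent targets if and only if the source is concentrated on a Borel limb system. For every other source the FJS targets form a meagre set.
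\end{abstract}

\maketitle

\section{Introduction}

A model that is adapted to an unlabelled target dataset relies on an assumption about the shift between the source distribution $P$ and the target distribution $Q$. Often the target labels become available later, for instance when loans mature or insurance claims are settled. At that point one would like to check the assumption.

If $P$ is known, every violation of covariate shift or of label shift can be detected with enough data (Remark~\ref{rm:covariate} below). Factorizable joint shift (FJS), introduced by He et al.~\cite{He} and studied for classification by Tasche~\cite{Tasche2022}, is obtained by applying one of these two shifts after the other. Tasche~\cite{Tasche2026} extended FJS to general label spaces and discussed how restrictive it is by describing its conditional densities. This paper asks whether the restriction is visible in data. The answer depends on the source. Combining the two testable assumptions can produce one that almost every target violates, in the sense of Baire category, and that no sample can refute.

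Three lines of earlier work are close to this question. The first concerns conditional independence. Shah and Peters~\cite{ShahPeters} proved that, for continuous variables, no valid test of it has power against any alternative. See Neykov et al.~\cite{Neykov}, Boeken et al.~\cite{Boeken} and Sutherland~\cite{Sutherland} for later developments, and Canonne et al.~\cite{Canonne} for minimax sample sizes in the discrete case. Conditional independence is FJS for a particular source, in which features and label have a variable in common.

The second line concerns sources with a density with respect to a product measure. Then FJS amounts to quasi-independence with a known weight function. Tenzer et al.~\cite{Tenzer} constructed permutation tests for this hypothesis, and Fern\'andez et al.~\cite{Fernandez} a kernel test for truncated data. The relation between factorisation and identities along cycles goes back at least to Borwein and Lewis~\cite{BorweinLewis}; see also R\"uschendorf and Thomsen~\cite{RT}. We take the term `cyclical invariance' from Ghosal et al.~\cite{GNB}, who work with measures equivalent to a product measure.

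The third line concerns sets on which every function of $(x,y)$ is a function of $x$ plus a function of $y$. Without measurability requirements these are the sets without cycles (Cowsik et al.~\cite{Cowsik}). K{\l}opotowski et al.~\cite{Klopotowski} studied the Borel problem for sets with two-point sections. Hestir and Williams~\cite{HW} decomposed sets without cycles into numbered limb systems, but the limbs cannot always be chosen measurable (Ahmad et al.~\cite{AKM}, Example~3.4). Bianchini and Caravenna~\cite{BC} related their measurability to a disintegration property.

This paper contributes the following:
\begin{itemize}
\item Determining, for an arbitrary source, exactly which targets can be told apart from FJS, and giving one sequence of tests that detects all of them (Theorem~\ref{th:main}).
\item Characterising the sources for which FJS is untestable (Corollary~\ref{co:dichotomy}). This contains the theorem of Shah and Peters and shows that no common variable is needed for it.
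\item Proving a lower bound on the sample size that holds for each individual target with bounded density, and whose order cannot be improved in general (Theorem~\ref{th:size}).
\item Characterising the sources for which FJS excludes no equivalent target (Theorem~\ref{th:limbs}). This also identifies the measures that are concentrated on Borel limb systems.
\end{itemize}

Section~\ref{se:hypothesis} describes the problems and the setting. Section~\ref{se:testing} deals with testing FJS, and Section~\ref{se:vacuous} with the sources for which FJS is no restriction. Section~\ref{se:conclusions} lists some open questions. Two auxiliary results are established in Appendix~\ref{se:aux}, and the three theorems are proved in Appendix~\ref{se:proofs}.

\section{Distribution shift as a statistical hypothesis}
\label{se:hypothesis}

We suppose that the source distribution is known and that independent observations of features and label are drawn from the target distribution. We consider three problems.

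\begin{problem}\label{prDetect}
Determine the targets that a test can tell apart from FJS.
\end{problem}
\begin{problem}\label{prSize}
Bound from below the number of observations needed to do so.
\end{problem}
\begin{problem}\label{prVacuous}
Determine the sources for which every equivalent target satisfies FJS.
\end{problem}

The negative results below remain true if only a sample from the source is available, because someone who knows the source can simulate such a sample.

\subsection{Setting}
\label{se:setting}

We use the notation of Tasche~\cite{Tasche2026} where possible.
\begin{itemize}
\item The feature space $(\Omega_X,\mathcal H)$ and the label space $(\Omega_Y,\mathcal G)$ are standard Borel spaces. Their product is $(\Omega,\mathcal F)$, with points $z=(x,y)$ and projections $X$ and $Y$.
\item The \emph{source} $P$ is a probability measure on $\Omega$ with marginals $P_X$ and $P_Y$. A \emph{target} is a probability measure $Q\ll P$. Its density is $f=dQ/dP$, with values in $[0,\infty)$.
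\item $Q$ is an \emph{FJS target} if $f=\hbar(X)\,\gbar(Y)$ $P$-a.s.\ for measurable functions $\hbar$ and $\gbar$ with values in $[0,\infty)$.
\item A \emph{test} with $n$ observations is a measurable function $T:\Omega^n\to[0,1]$, interpreted as the probability of rejecting FJS. Its \emph{power} at $Q$ is $\int T\,dQ^n$, and $\size(T)$ is the supremum of the power over all FJS targets.
\item A target $Q$ is \emph{detectable} if $\int T\,dQ^n>\size(T)$ for some $n$ and some test $T$. FJS is \emph{testable} if at least one target is detectable.
\end{itemize}
The FJS targets whose factors are positive and take finitely many values are dense among all FJS targets in total variation. Hence the size of a test does not change if only these targets are admitted.

\subsection{Decomposing the source distribution}

Let $\mu=P_X\otimes P_Y$. By the Lebesgue decomposition there is a measurable $\varphi:\Omega\to[0,\infty]$ with $\mu[\varphi=\infty]=0$ and
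\begin{equation*}
P[F]\ =\ \int_F\varphi\,d\mu+P\bigl[F\cap\{\varphi=\infty\}\bigr],\qquad F\in\mathcal F.
\end{equation*}
Put $S=\{0<\varphi<\infty\}$, and let $\varphi_S$ equal $\varphi$ on $S$ and $0$ elsewhere. On $S$, the measures $P$ and $\mu$ have the same null sets. We call the source \emph{singular} if $P\perp\mu$, i.e.\ if $\mu[S]=0$. The opposite case $P[S]=1$ is the absolute continuity assumption in Appendix~B.2 of Tasche~\cite{Tasche2026}.

\section{Testing factorizable joint shift}
\label{se:testing}

\subsection{Solving Problem~\ref{prDetect} by means of cycle identities}

For a tuple $\z=(z_1,\ldots,z_k)\in\Omega^k$ with $z_i=(x_i,y_i)$, put $y_{k+1}=y_1$ and
\begin{equation*}
\tau\z=\bigl((x_i,y_{i+1})\bigr)_{i=1}^k,\qquad S_k=\{\z\in S^k:\tau\z\in S^k\}.
\end{equation*}
The map $\tau$ preserves $\mu^k$. We call the elements of $S_k$ \emph{cycles}.

\begin{definition}\label{de:cyclic}
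A target $Q$ is \emph{cyclically invariant} if, for every $k\ge2$,
\begin{equation}\label{eq:cycle}
\prod_{i=1}^k f(x_i,y_i)\ =\ \prod_{i=1}^k f(x_i,y_{i+1})
\qquad\text{for $\mu^k$-almost all }\z\in S_k.
\end{equation}
\end{definition}

The definition does not depend on the versions of $f$ and $\varphi$. Every FJS target is cyclically invariant. Note that \eqref{eq:cycle} does not involve the values of $f$ on the singular part $\{\varphi=\infty\}$ of the source, although FJS restricts these values too.

\begin{theorem}\label{th:main}
The following statements hold for every source $P$.
\begin{itemize}
\item[(i)] If $Q$ is cyclically invariant, then $\int T\,dQ^n\le\size(T)$ for every $n$ and every test $T$ with $n$ observations.
\item[(ii)] For each $0<\alpha<1$ there are tests $T_n$ with $\size(T_n)\le\alpha$ such that $\int T_n\,dQ^n\to1$ for every target $Q$ that is not cyclically invariant.
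\end{itemize}
In particular, a target is detectable if and only if it is not cyclically invariant.
\end{theorem}

The proof is given in Appendix~\ref{se:proofs}. Part (ii) compares a block of observations with the same block after a rotation of the labels, in the spirit of the permutation tests of Tenzer et al.~\cite{Tenzer}. The main assertion is part (i): no test finds anything that these comparisons miss.

Call a cycle $\z\in S_k$, $k\ge2$, \emph{proper} if $x_1,\ldots,x_k$ are distinct and $y_1,\ldots,y_k$ are distinct.

\begin{corollary}\label{co:dichotomy}
FJS is testable if and only if, for some $k\ge2$, the proper cycles have positive $\mu^k$-measure. In particular, FJS is untestable for every singular source. If $P_X$ and $P_Y$ are atomless, FJS is testable if and only if the source is not singular.
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{co:dichotomy}]
Suppose that the proper cycles in $S_k$ have positive measure. Both $\mathcal H$ and $\mathcal G$ contain countable algebras that separate points. Hence there are $H\in\mathcal H$ and $G\in\mathcal G$ such that, on a set of cycles of positive measure, $x_1$ is the only feature in $H$ and $y_1$ is the only label in $G$. For $f$ proportional to $1+\one_{H\times G}$, the left-hand side of \eqref{eq:cycle} is twice the right-hand side on this set. By Theorem~\ref{th:main}, this target is detectable.

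Conversely, suppose that the proper cycles are null for all $k$. We obtain \eqref{eq:cycle} for every $f$ by induction, starting from the trivial case $k=1$. For $k\ge2$, almost every $\z\in S_k$ has $x_i=x_j$ or $y_i=y_j$ for some $i<j$. Split off $(z_{i+1},\ldots,z_j)$ in the first case and $(z_i,\ldots,z_{j-1})$ in the second. This tuple and the tuple of the remaining points are shorter cycles, and the identity for $\z$ is the product of their identities. Thus no target is detectable.

For a singular source, all $S_k$ are null. For the last claim, two applications of the Cauchy--Schwarz inequality give $\mu^2[S_2]\ge\mu[S]^4$, and with atomless marginals almost all cycles are proper.
\end{proof}

\begin{example}[Conditional independence]\label{ex:CI}
Let $U_1$, $U_2$ and $Z$ be independent standard normal vectors under $P$, and put $X=(U_1,Z)$ and $Y=(U_2,Z)$. The targets correspond to the distributions of $(U_1,U_2,Z)$ with a Lebesgue density. FJS means that $U_1$ and $U_2$ are conditionally independent given $Z$. The source is singular, because the two copies of $Z$ agree $P$-a.s.\ and differ $\mu$-a.s. For this source, Corollary~\ref{co:dichotomy} gives the no-free-lunch theorem of Shah and Peters~\cite{ShahPeters} (Theorem~2).
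\end{example}

\begin{remark}\label{rm:covariate}
Covariate shift behaves differently. For $F\in\mathcal F$, the statistic $\one_F-P[F\,|\,\sigma(X)]$ takes values in $[-1,1]$, and its mean under $Q$ is
\[
E_P\bigl[(f-E_P[f\,|\,\sigma(X)])\,\one_F\bigr].
\]
These means vanish for all $F$ in a countable generating algebra if and only if $f$ is a function of $X$. The construction in the proof of Theorem~\ref{th:main}~(ii) therefore detects every violation of covariate shift, for every source. By symmetry, the same is true of label shift.
\end{remark}

\subsection{Solving Problem~\ref{prSize} for nearly singular sources}

A singular source is concentrated on a set whose sections are null for the marginals. The next result applies when most of the source lies on a set whose sections are small.

\begin{theorem}\label{th:size}
Let $F\in\mathcal F$ and $\varepsilon>0$ satisfy
\begin{equation}\label{eq:sections}
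P_Y[\{y':(x,y')\in F\}]\le\varepsilon,\qquad P_X[\{x':(x',y)\in F\}]\le\varepsilon
\end{equation}
for all $x$ and $y$. Let $Q$ be any target with $f\le K$. Then every test $T$ with $n$ observations satisfies
\begin{equation}\label{eq:bound}
\int T\,dQ^n\ \le\ \size(T)+10\,K\,\bigl(n\,P[F^c]+n^2\varepsilon\bigr).
\end{equation}
\end{theorem}

The proof is deferred to Appendix~\ref{se:proofs}. The sections of $F$ are prediction sets for the label given the features and for the features given the label. Hence \eqref{eq:bound} says that FJS is hard to refute when features and label predict each other well. The bound is not a minimax statement. It holds for each bounded target, even if the test is designed for that target.

\begin{corollary}\label{co:BC}
Let $\BC=\int\sqrt{\varphi}\,d\mu$ be the Bhattacharyya coefficient of $P$ and $P_X\otimes P_Y$. For every target with $f\le K$ and every test with $n$ observations,
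\[
\int T\,dQ^n\ \le\ \size(T)+20\,K\,(n^2\,\BC)^{2/3}.
\]
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{co:BC}]
We have $\int\varphi(x,y)\,P_Y(dy)\le1$ for $P_X$-almost all $x$, and likewise with the roles of $x$ and $y$ exchanged. Let $F$ be $\{\varphi>t\}$ without the points that have an exceptional feature or label. By Markov's inequality, \eqref{eq:sections} holds with $\varepsilon=1/t$. Moreover, $P[F^c]=P[\varphi\le t]\le\sqrt t\,\BC$. Choose $t=(n/\BC)^{2/3}$, or let $t\to\infty$ if $\BC=0$.
\end{proof}

\begin{example}[Gaussian regression]\label{ex:Gauss}
Let $X=(X_j)$ and $Y=(Y_j)$ have $d\le\infty$ coordinates. Under $P$, let the pairs $(X_j,Y_j)$ be independent and standard bivariate normal with correlations $r_j\in(-1,1)$. The Bhattacharyya coefficient is multiplicative (Kakutani~\cite{Kakutani} for $d=\infty$), so
\[
\BC\ =\ \prod_j\frac{(1-r_j^2)^{1/4}}{(1-r_j^2/4)^{1/2}}\ \le\ \exp\Bigl(-\frac18\sum_j r_j^2\Bigr).
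\]
The inequality follows from $1-s\le(1-s/2)(1-s/4)^2$ for $0\le s\le1$.
\begin{itemize}
\item For $d<\infty$ we have $S=\Omega$, and \eqref{eq:cycle} with $k=2$ implies FJS. Hence every violation of FJS is detectable. However, if $f\le K$, the power can exceed the size by $1/2$ only if
\[
n\ \ge\ (40K)^{-3/4}\exp\Bigl(\frac1{16}\sum_j r_j^2\Bigr).
\]
For equal non-zero correlations this is exponential in $d$, even if $f$ depends on $(X_1,Y_1)$ alone.
\item For $d=\infty$, FJS is testable if and only if $\sum_j r_j^2<\infty$, because this is equivalent to $\BC>0$. Thus FJS is untestable for $r_j=r/\sqrt j$, however small $r>0$ is. In contrast to Example~\ref{ex:CI}, features and label have no variable in common.
\end{itemize}
\end{example}

\begin{example}[The order of \eqref{eq:bound} is attained]\label{ex:sharp}
Let $X=(U_1,Z)$ and $Y=(U_2,Z)$, with $U_1$, $U_2$ and $Z$ independent under $P$. Let $U_1$ and $U_2$ be fair signs. Let $Z$ equal $0$ with probability $\delta\le1/2$ and otherwise be uniform on $\{1,\ldots,k\}$. The set $F$ where the two copies of $Z$ agree and are not $0$ has $P[F^c]=\delta$ and satisfies \eqref{eq:sections} with $\varepsilon=1/k$. The target $Q=P[\,\cdot\,|\,U_1=U_2]$ has $f\le2$.

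Group the observations with equal values of $Z$ into as many disjoint pairs as possible, in order of appearance. Call a pair informative if its members differ in both $U_1$ and $U_2$. Reject if there are at least $m$ informative pairs and $U_1=U_2$ holds in all of them. Under FJS, the informative pairs show $U_1=U_2$ independently with probability $1/2$, so the size is at most $2^{-m}$. Under $Q$, the pairs are informative independently with probability $1/2$ and always show $U_1=U_2$. As in the birthday problem, the number of pairs tends to infinity in probability if $n\delta+n^2/k\to\infty$. Hence the power tends to $1$ as soon as $nP[F^c]+n^2\varepsilon\to\infty$.
\end{example}

\section{Sources for which FJS is no restriction}
\label{se:vacuous}

A hypothesis may be untestable simply because it excludes next to nothing. Problem~\ref{prVacuous} asks when this is the case for FJS. Let $V$ be the disjoint union of $\Omega_X$ and $\Omega_Y$, and regard a point $(x,y)\in\Omega$ as an edge between two vertices of $V$.

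\begin{definition}\label{de:limbs}
A \emph{Borel limb system} consists of a Borel map $\ell:V\to\{0,1,2,\ldots\}$ and a Borel map $p:\{\ell\ge1\}\to V$ which sends features to labels and labels to features and satisfies $\ell(p(v))=\ell(v)-1$. The source is \emph{concentrated} on the limb system if $P$-a.s.\ $Y=p(X)$ or $X=p(Y)$.
\end{definition}

Thus a limb system is a forest with roots $\{\ell=0\}$ and parent map $p$. Up to the numbering of the levels, this is the Borel version of the notion of Hestir and Williams~\cite{HW}. In the next theorem, the set of targets carries the total variation metric, for which it is complete.

\begin{theorem}\label{th:limbs}
The following statements are equivalent:
\begin{itemize}
\item[(i)] Every target that is equivalent to $P$ is an FJS target.
\item[(ii)] The FJS targets form a non-meagre subset of the set of all targets.
\item[(iii)] $P$ is concentrated on a Borel limb system.
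\end{itemize}
\end{theorem}

Appendix~\ref{se:proofs} contains the proof. No assumption is made on the conditional distributions of $P$, so a vertex may have uncountably many neighbours.

For finitely many classes and atomless features, there are only two possibilities. Either two classes overlap, and FJS is testable by Corollary~\ref{co:dichotomy}. Or the label is a function of the features, and every target arises from covariate shift. General label spaces admit a third possibility, which is case 2) of the next example.

\begin{example}\label{ex:coin}
Let $0<\vartheta<1$ and $Y=X+\vartheta B$, where under $P$ the variable $B$ is uniform on $\{0,1\}$ and independent of $X$.
\begin{itemize}
\item[1)] Let $X$ be standard normal on $\mathbb R$. The edges $(x,x)$ and $(x,x+\vartheta)$ form two-sided infinite paths. Each path contains exactly one feature in $[0,\vartheta)$, which can serve as its root. So every equivalent target is an FJS target.
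\item[2)] Let $X$ be uniform on $\mathbb R/\mathbb Z$, with addition modulo $1$. Consider the target under which $B$ is still independent of $X$ and non-degenerate, but biased. FJS would imply $\gbar(X+\vartheta)=c\,\gbar(X)>0$ a.s.\ with a constant $c\ne1$. This is impossible because $X+\vartheta$ and $X$ have the same distribution. Hence the FJS targets are meagre. Nevertheless no target is detectable, since the source is singular.
\item[3)] In case 2), add independent uniform noise on $[-\sigma,\sigma]$ to $Y$. Now FJS is testable. By Theorem~\ref{th:size} with $P[F]=1$ and $\varepsilon=4\sigma$, the power at a target with $f\le K$ exceeds the size by at most $40Kn^2\sigma$.
\end{itemize}
\end{example}

\section{Concluding remarks}
\label{se:conclusions}

We have shown that the testable content of FJS consists of the cycle identities on the absolutely continuous part of the source. We have also bounded from below the number of observations needed to detect a violation, and we have identified the sources for which FJS excludes no equivalent target. In regression with little noise or with many outputs, a failure to reject FJS by a valid test therefore gives little support to the assumption.

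The lower bounds use factors $\hbar$ and $\gbar$ that vary on fine scales. They do not apply to subclasses of FJS with a fixed bound on the factors or on their smoothness. Nor do they apply to the constrained FJS that underlies the EM algorithm in Section~3.3 of Tasche~\cite{Tasche2026}. It would be useful to know the detectable targets for these subclasses. The exact exponential rate of the sample size in Example~\ref{ex:Gauss} is also left open.

\appendix

\section{Auxiliary results}
\label{se:aux}

The first lemma extends the size constraint from FJS targets to certain measures with finite support. The symbols $\PP$ and $\EE$ refer to auxiliary random variables introduced in the proofs.

\begin{lemma}\label{le:finite}
There is a set $\Omega_0\in\mathcal F$ with $P[\Omega_0]=\mu[\Omega_0]=1$ such that every test $T$, after modification on a $P^n$-null set, has the following property.

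Let $(x_i,y_i)$ be finitely many points with $(x_i,y_j)\in\Omega_0$ for all $i,j$ and $\varphi(x_i,y_j)<\infty$ for $i\ne j$. Let $a_i,b_i,c_i\in[0,\infty)$ be such that $c_i=a_ib_i\,\varphi(x_i,y_i)$ if $\varphi(x_i,y_i)<\infty$, and $a_i=b_i=0$ otherwise. Then the measure
\[
\rho\ =\ \sum_i c_i\,\delta_{(x_i,y_i)}+\sum_{i\ne j}a_ib_j\,\varphi(x_i,y_j)\,\delta_{(x_i,y_j)}
\]
satisfies $\int T\,d\rho^n\le\size(T)\,\rho[\Omega]^n$.
\end{lemma}

The modification changes neither the size of $T$ nor its power at any target.

\begin{proof}[Proof of Lemma~\ref{le:finite}]
Choose refining sequences of finite partitions that generate $\mathcal H$ and $\mathcal G$. Let $H_m(x)$ and $G_m(y)$ be the cells of the $m$-th partitions that contain $x$ and $y$, and put $C_m(z)=H_m(x)\times G_m(y)$. With the convention $0/0=0$, define
\[
\varphi_m(z)=\frac{P[C_m(z)]}{\mu[C_m(z)]},\qquad
T^{(m)}(\z)=\frac{\int_{C_m(z_1)\times\cdots\times C_m(z_n)}T\,dP^n}{\prod_{i=1}^nP[C_m(z_i)]}.
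\]
Martingale convergence for the densities of $P$ and $\mu$ with respect to $P+\mu$ shows that $\Omega_0=\{\varphi_m\to\varphi\}$ has full measure for both $P$ and $\mu$. Likewise $T^{(m)}\to T$ $P^n$-a.s., so we may replace $T$ by $\liminf_mT^{(m)}$.

Put $a_i^{(m)}=a_i$ and $b_i^{(m)}=b_i$ if $\varphi(x_i,y_i)<\infty$. Otherwise put, for large $m$,
\[
a_i^{(m)}=b_i^{(m)}=\bigl(c_i/\varphi_m(x_i,y_i)\bigr)^{1/2},
\]
which tends to $0$. In all cases, the numbers $w_{ij}^{(m)}=a_i^{(m)}b_j^{(m)}\varphi_m(x_i,y_j)$ converge to the corresponding coefficients of $\rho$. Define
\[
\hbar=\sum_i a_i^{(m)}\frac{\one_{H_m(x_i)}}{P_X[H_m(x_i)]},\qquad
\gbar=\sum_j b_j^{(m)}\frac{\one_{G_m(y_j)}}{P_Y[G_m(y_j)]},
\]
omitting terms with denominator zero. The measure with $P$-density $\hbar(X)\,\gbar(Y)$ equals $\sum_{i,j}w_{ij}^{(m)}P[\,\cdot\,|\,C_m(x_i,y_j)]$. It is a non-negative multiple of an FJS target. For $\rho_m=\sum_{i,j}w_{ij}^{(m)}\delta_{(x_i,y_j)}$, the definition of the size therefore gives
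\[
\int T^{(m)}\,d\rho_m^n\ \le\ \size(T)\,\rho_m[\Omega]^n.
\]
The left-hand side is a finite sum of non-negative terms. Taking the lower limit in $m$ proves the claim.
\end{proof}

For finite spaces, the second lemma is a case of the description of the closure of a log-linear model by Geiger et al.~\cite{Geiger}.

\begin{lemma}\label{le:approx}
Let $Q$ be cyclically invariant and $\eta>0$. Then there are bounded measurable functions $a\ge0$ on $\Omega_X$ and $b\ge0$ on $\Omega_Y$ with $\int_S|a(X)\,b(Y)-f|\,dP<\eta$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{le:approx}]
Put $S^+=S\cap\{f>0\}$. Draw $(x_l,y_l)$, $l\ge1$, independently from $\mu$. We treat all $x_l$ and $y_l$ as distinct vertices, even if their values coincide. For $D\in\{S,S^+\}$ and $i,j\ge1$ let
\[
D(i,j)=\{(x,y)\in D:\ (x,y_j)\in S^+,\ (x_i,y)\in S^+\}.
\]
Almost every realisation has the following three properties, and we fix one that does.
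\begin{itemize}
\item[(a)] For $\mu$-almost all $(x,y)$, identity \eqref{eq:cycle} holds for every simple cycle with edges in $S$ and vertices among $x,x_1,x_2,\ldots$ and $y,y_1,y_2,\ldots$
\item[(b)] Each set $D(i,j)$ is $\mu$-null or contains some $(x_l,y_l)$.
\item[(c)] $\mu$-almost every point of $S^+$ lies in some $S^+(i,j)$.
\end{itemize}
Property (a) follows from Fubini's theorem, since there are countably many possible cycles and each has a distribution $\mu^k$. Property (b) holds because the points with $l>\max(i,j)$ are independent of $(x_i,y_j)$. Property (c) holds because both sections of $S^+$ through almost any of its points have positive measure.

Consider the graph with vertices $x_i$, $y_j$ and edges $(x_i,y_j)\in S^+$, and number its connected components by positive integers. There are numbers $\alpha_i,\beta_j>0$ with $f(x_i,y_j)=\alpha_i\beta_j$ on every edge. Indeed, they can be defined along a spanning tree of each component, and (a) gives the equation on the other edges.

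For distinct components, write $c\to c'$ if $(x_i,y_j)\in S$ for some $x_i$ in $c$ and some $y_j$ in $c'$. Then $f(x_i,y_j)=0$. The relation $\to$ has no directed cycle. Otherwise, take a shortest one and join its edges by simple paths inside the components. This gives a simple cycle in which all edges with $f=0$ are traversed from the feature to the label. One side of \eqref{eq:cycle} is then zero and the other is positive, contradicting (a).

If $(x,y_j)\in S^+$ for some $j$, let $j(x)$ be the least such index, let $c(x)$ be the component of $y_{j(x)}$, and put $a_0(x)=f(x,y_{j(x)})/\beta_{j(x)}$. Define $i(y)$, $c(y)$ and $b_0(y)=f(x_{i(y)},y)/\alpha_{i(y)}$ symmetrically. For almost every $(x,y)\in S$ for which both $c(x)$ and $c(y)$ are defined, the following holds.
\begin{itemize}
\item If $c(x)=c(y)$, then $f(x,y)=a_0(x)\,b_0(y)$. To see this, take a simple path from $y_{j(x)}$ to $x_{i(y)}$ in the component, close it through $y$ and $x$, and apply (a).
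\item If $c(x)\ne c(y)$, then $c(x)\to c(y)$ and $f(x,y)=0$. To see this, discard the null sets among the $D(i,j)$. By (b), some $(x_l,y_l)$ lies in $S(i(y),j(x))$, which shows $c(x)\to c(y)$. If $f(x,y)$ were positive, the same argument for $S^+$ would give an edge between the two components.
\end{itemize}

For $L\in\mathbb N$ let $H_L=\{x:c(x)\le L,\ a_0(x)\le L\}$ and $G_L=\{y:c(y)\le L,\ b_0(y)\le L\}$. Since $\to$ has no directed cycle, there are integers $r(c)$, $c\le L$, with $r(c)<r(c')$ whenever $c\to c'$. For $t\ge1$ put
\[
a(x)=a_0(x)\,t^{r(c(x))}\ \text{ on }H_L,\qquad b(y)=b_0(y)\,t^{-r(c(y))}\ \text{ on }G_L,
\]
and $a=0$, $b=0$ elsewhere. These functions are bounded, and the two cases above give
\[
\int_S|a(X)\,b(Y)-f|\,dP\ \le\ L^2/t+Q\bigl[S^+\setminus(H_L\times G_L)\bigr].
\]
By (c), the last term tends to $0$ as $L\to\infty$. Choose first $L$ and then $t$ large.
\end{proof}

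\section{Proofs}
\label{se:proofs}

Both lower bounds average over distributions built from a large random sample. This device is familiar from impossibility results in distribution-free inference (e.g.\ Barber~\cite{Barber}). Here the difficulty is that product weights also charge the cross pairs $(x_i,y_j)$ of the sample.

\begin{proof}[Proof of Theorem~\ref{th:main}]
\emph{Part (i).} Let $T$ be modified as in Lemma~\ref{le:finite}, and let $a$ and $b$ be as in Lemma~\ref{le:approx}. Put $\psi(x,y)=a(x)\,b(y)\,\varphi_S(x,y)$ and $q=Q[\varphi=\infty]$, and define a finite measure $\nu\ll P$ by
\[
\nu[F]=\int_F\psi\,d\mu+Q\bigl[F\cap\{\varphi=\infty\}\bigr].
\]
The total variation norm of $\nu-Q$ is less than $\eta$. As $\eta$ is arbitrary, it suffices to prove
\begin{equation}\label{eq:nu}
\int T\,d\nu^n\ \le\ \size(T)\,\nu[\Omega]^n.
\end{equation}

For $M\ge n$ and $i=1,\ldots,M$, draw $x_i\sim P_X$, $y_i\sim P_Y$ and $z_i'\sim Q[\,\cdot\,|\,\varphi=\infty]$, all independently. Omit the $z_i'$ if $q=0$. We apply Lemma~\ref{le:finite} to all these points together. The point $(x_i,y_i)$ receives the factors $a(x_i)/M$ and $b(y_i)/M$. The point $z_i'$ receives zero factors and the mass $q/M$. The feature of one point and the label of another have a joint distribution that is absolutely continuous with respect to $\mu$. Hence the hypotheses of the lemma hold almost surely. The resulting measure is
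\[
\rho=\frac1{M^2}\sum_{i,j=1}^M\kappa_{ij},\qquad
\kappa_{ij}=\psi(x_i,y_j)\,\delta_{(x_i,y_j)}+q\,\delta_{z_i'}.
\]
Each $\kappa_{ij}$ has mean $\nu$. If $i_1,\ldots,i_n$ are distinct and $j_1,\ldots,j_n$ are distinct, then $\kappa_{i_1j_1},\ldots,\kappa_{i_nj_n}$ are independent and identically distributed. Let $U_M$ be the average of $\int T\,d(\kappa_{i_1j_1}\otimes\cdots\otimes\kappa_{i_nj_n})$ over all such choices. Then $\EE[U_M]=\int T\,d\nu^n$. The averaged variables have one common integrable distribution that does not depend on $M$, so the sequence $(U_M)$ is uniformly integrable. Dropping all other terms of $\int T\,d\rho^n$, we obtain from Lemma~\ref{le:finite}
\[
\Bigl(\frac{M(M-1)\cdots(M-n+1)}{M^n}\Bigr)^2\,U_M\ \le\ \size(T)\,\rho[\Omega]^n.
\]
The mass $\rho[\Omega]=q+M^{-2}\sum_{i,j}\psi(x_i,y_j)$ converges in mean to $\nu[\Omega]$. Indeed, its variance is $O(1/M)$ if $\psi$ is bounded, and the general case follows by truncating $\psi\in L^1(\mu)$. Hence $(U_M-\size(T)\,\nu[\Omega]^n)^+$ tends to $0$ in probability, and by uniform integrability also in mean. This proves \eqref{eq:nu}.

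\emph{Part (ii).} On $\Omega^k$ put
\[
w(\z)=\prod_{i=1}^k\varphi_S(z_i),\qquad v=\min(w,w\circ\tau),\qquad f_k(\z)=\prod_{i=1}^kf(z_i).
\]
For a measurable $C\subset\Omega^k$ define
\[
D_C=\frac{v\one_C-(v\one_C)\circ\tau^{-1}}{w}\ \text{ on }S^k,\qquad D_C=0\ \text{ elsewhere}.
\]
Both terms in the numerator lie between $0$ and $w$, so $|D_C|\le1$. On $S^k$ the measure $Q^k$ has $\mu^k$-density $f_kw$. Since $\tau$ preserves $\mu^k$,
\[
\int D_C\,dQ^k\ =\ \int_C v\,(f_k-f_k\circ\tau)\,d\mu^k,
\]
and the integrand on the right is integrable. Enumerate as $(k_j,C_j)$, $j\ge1$, the pairs in which $k\ge2$ and $C$ belongs to a fixed countable algebra generating $\mathcal F^{\otimes k}$. Because $\{v>0\}=S_k$, the target $Q$ is cyclically invariant if and only if all $D_{C_j}$ have mean zero.

Given $n$ observations and $j\le n$ with $k_j\le n$, form $N_j=\lfloor n/k_j\rfloor$ disjoint blocks of length $k_j$. Let $\overline D_j$ be the average of $D_{C_j}$ over these blocks. The test $T_n$ rejects if, for some such $j$,
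\[
|\overline D_j|\ \ge\ \bigl(2\log(2^{j+1}/\alpha)/N_j\bigr)^{1/2}.
\]
Under an FJS target, Hoeffding's inequality bounds the probability of the $j$-th event by $2^{-j}\alpha$. Thus $\size(T_n)\le\alpha$. If $Q$ is not cyclically invariant, some $D_{C_j}$ has non-zero mean, and the power tends to $1$ by the law of large numbers.
\end{proof}

In the next proof, unwanted cross pairs are removed by thinning a Poisson process, as in Mat\'ern's hard-core model. We use the multivariate Mecke equation (Last and Penrose~\cite{LastPenrose}, Theorem~4.4). If $\Pi=(z_i)$ is a Poisson process with finite intensity measure $\Lambda$ and $\chi\ge0$ is measurable, then
\begin{equation}\label{eq:Mecke}
\EE\sum_{i_1,\ldots,i_n\text{ distinct}}\chi(z_{i_1},\ldots,z_{i_n},\Pi)
\ =\ \int\EE\bigl[\chi(\z,\Pi+\z)\bigr]\,\Lambda^n(d\z).
\end{equation}
Here $\Pi+\z$ is $\Pi$ with the points of $\z$ added, and points are counted with multiplicity.

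\begin{proof}[Proof of Theorem~\ref{th:size}]
Modify $T$ as in Lemma~\ref{le:finite}. Since $P[\varphi=0]=0$, we may assume $\varphi>0$ on $F$. Put $M=1/(2K\varepsilon)$. We may assume $n\le M$, because otherwise the right-hand side of \eqref{eq:bound} exceeds $1$. Let $Q_F$ be the restriction of $Q$ to $F$, without normalisation.

\emph{Step 1: a random configuration.} For $z=(x,y)$ let
\[
N(z)=\{(x',y'):(x,y')\in F\text{ or }(x',y)\in F\},\qquad \deg(z)=M\,Q_F[N(z)].
\]
The relation $z'\in N(z)$ is symmetric. By \eqref{eq:sections} and $f\le K$, we have $\deg(z)\le1$.

Let $\Pi=(z_i)$ be a Poisson process with intensity $MQ_F$. Call $z_i$ \emph{isolated} if $z_j\notin N(z_i)$ for all $j\ne i$. Put $c_i=e^{\deg(z_i)}/M$ if $z_i$ is isolated and $c_i=0$ otherwise, and put $a_i=b_i=(c_i/\varphi(z_i))^{1/2}$. The hypotheses of Lemma~\ref{le:finite} hold almost surely. Cross pairs of isolated points lie outside $F$. Therefore
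\[
\rho[\Omega]\ \le\ W(\Pi):=\sum_ic_i+\frac eM\sum_{i\ne j}u(z_i,z_j),
\qquad u(z,z')=\frac{(\varphi_S\one_{F^c})(x,y')}{\sqrt{\varphi(z)\,\varphi(z')}}.
\]
Reading terms with a vanishing product as zero, we obtain from the lemma
\begin{equation}\label{eq:pathwise}
\sum_{i_1,\ldots,i_n\text{ distinct}}c_{i_1}\cdots c_{i_n}\,T(z_{i_1},\ldots,z_{i_n})\,W(\Pi)^{-n}\ \le\ \size(T).
\end{equation}

\emph{Step 2: taking expectations.} Let $\Gamma$ be the set of $\z\in F^n$ with $z_j\notin N(z_i)$ for all $i\ne j$, and put $N(\z)=\bigcup_iN(z_i)$. For $\z\in\Gamma$, all points of $\z$ are isolated in $\Pi+\z$ exactly when $\Pi$ has no point in $N(\z)$. This event has probability
\[
\exp\bigl(-MQ_F[N(\z)]\bigr)\ \ge\ \prod_{i=1}^ne^{-\deg(z_i)}.
\]
Conditionally on it, $\Pi$ is distributed as its restriction $\Pi_\z$ to the complement of $N(\z)$. Hence \eqref{eq:Mecke} and \eqref{eq:pathwise} give
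\begin{equation}\label{eq:Palm}
\int_\Gamma T(\z)\,\EE\bigl[W(\Pi_\z+\z)^{-n}\bigr]\,Q_F^n(d\z)\ \le\ \size(T).
\end{equation}

\emph{Step 3: the mean of $W(\Pi_\z+\z)$.} The points of $\z$ contribute at most $en/M$ to $\sum_ic_i$. By \eqref{eq:Mecke} for one point, the expected contribution of the points of $\Pi_\z$ is at most
\begin{align*}
\int e^{\deg(z')-MQ_F[N(z')\setminus N(\z)]}\,Q_F(dz')
&=\int e^{MQ_F[N(z')\cap N(\z)]}\,Q_F(dz')\\
&\le1+(e-1)\int MQ_F[N(z')\cap N(\z)]\,Q_F(dz')\\
&=1+(e-1)\int_{N(\z)}\deg\,dQ_F\\
&\le1+(e-1)\,n/M.
\end{align*}
We have used $e^s\le1+(e-1)s$ on $[0,1]$ and the symmetry of the relation $z'\in N(z)$.

Next consider the cross terms. For $H\in\mathcal H$, the Cauchy--Schwarz inequality and \eqref{eq:sections} yield
\[
\int_{F\cap\{X\in H\}}\varphi^{-1/2}\,dP
\ \le\ \bigl(P_X[H]\;\mu[F\cap\{X\in H\}]\bigr)^{1/2}\ \le\ \sqrt\varepsilon\,P_X[H].
\]
So the feature marginal of the measure $\varphi^{-1/2}Q_F$ is at most $K\sqrt\varepsilon\,P_X$. Likewise its label marginal is at most $K\sqrt\varepsilon\,P_Y$. It follows that
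\[
\int u\,dQ_F^2\ \le\ K^2\varepsilon\int_{F^c}\varphi_S\,d\mu\ \le\ K^2\varepsilon\,P[F^c].
\]
Let $\Delta(\z)$ be the expectation of $\frac eM\sum_{i\ne j}u(z_i,z_j)$ for the larger configuration $\Pi+\z$. Since $Q_F[\Omega]\le1$ and $n\le M$,
\[
\int\Delta\,dQ_F^n\ \le\ \frac eM\,(M+n)^2K^2\varepsilon\,P[F^c]\ \le\ 2eK\,P[F^c].
\]
Altogether, $\EE[W(\Pi_\z+\z)]\le1+(2e-1)\,n/M+\Delta(\z)$.

\emph{Step 4: conclusion.} By convexity, $s^{-n}\ge1-n(s-1)$ for $s>0$. With \eqref{eq:Palm}, Step~3 and $0\le T\le1$, this implies
\[
\int_\Gamma T\,dQ^n\ \le\ \size(T)+(2e-1)\,n^2/M+2eKn\,P[F^c].
\]
A union bound gives $Q^n[\Omega^n\setminus\Gamma]\le Kn\,P[F^c]+n^2/(2M)$. Adding the two estimates, we find
\[
\int T\,dQ^n\ \le\ \size(T)+(2e+1)\,Kn\,P[F^c]+(4e-1)\,Kn^2\varepsilon.
\]
Both constants are less than $10$.
\end{proof}

Step~3 of the following proof is an integer-valued case of Kwapie\'n's~\cite{Kwapien} representation of operators on spaces of measurable functions. We include the short argument.

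\begin{proof}[Proof of Theorem~\ref{th:limbs}]
\emph{(iii) implies (i).} Choose a version $f>0$. Put $u=1$ on $\{\ell=0\}$. By recursion on $\ell$, define $u(x)=f(x,p(x))/u(p(x))$ for features and $u(y)=f(p(y),y)/u(p(y))$ for labels. Then $u$ is Borel and $f=u(X)\,u(Y)$ $P$-a.s.

\emph{(i) implies (ii).} The map $f\mapsto P[f=0]=\inf_kE_P[e^{-kf}]$ is upper semicontinuous. Hence the equivalent targets form a $G_\delta$ set. This set is dense, so it is comeagre, and it is non-meagre by Baire's theorem.

\emph{(ii) implies (iii).} Let $\lambda=(P_X+P_Y)/2$ on $V$. Write $L^0$ for the space of real random variables with the topology of convergence in probability. Consider the continuous linear map
\[
\partial:L^0(\lambda)\to L^0(P),\qquad\partial u(x,y)=u(x)-u(y).
\]

\emph{Step 1: $\partial$ is open and onto.} For $\eta>0$ let $\mathcal U_\eta=\{u:\lambda[|u|>\eta]<\eta\}$. The equivalent FJS targets are non-meagre, and each has a density $e^{\partial u}$ with $u\in k\,\mathcal U_\eta$ for some $k\in\mathbb N$. Hence, for some $k$, the densities of this form are dense in an open ball around a positive density $f_0$. So the logarithm of every positive density in the ball lies in the closure of $\partial(k\,\mathcal U_\eta)$.

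For $g\in L^0(P)$ with positive and negative parts $g^\pm$, put $c_\pm=E_P[f_0e^{-g^\pm}]$ and $f_\pm=f_0e^{-g^\pm}/c_\pm$. If $g$ is close enough to $0$, then by dominated convergence $f_\pm$ lie in the ball and $|\log(c_-/c_+)|\le\eta$. We have
\[
g=\log f_--\log f_++\log(c_-/c_+),
\]
and a constant $c$ equals $\partial(c\,\one_{\Omega_X})$. Thus $g$ lies in the closure of $\partial(k\,\mathcal U_{3\eta})$. Dividing by $k$, we see that the closure of $\partial(\mathcal U_{3\eta})$ is a neighbourhood of $0$ for every $\eta$. A continuous linear map between complete metrisable topological vector spaces with this property is open and hence onto (the open mapping lemma, Schaefer~\cite{Schaefer}, Section~III.2).

\emph{Step 2: a forest of full measure.} Identify $\Omega$ with a Borel subset of the Cantor space $\mathfrak C=\{0,1\}^{\mathbb N}$. For each of the countably many clopen sets $C\subset\mathfrak C$, choose a Borel function $u_C$ with $\partial u_C=\one_C$ $P$-a.s. We may take $u_C$ integer-valued, because $\lfloor u_C\rfloor$ solves the same equation. Let $s=(s_1,s_2,\ldots)$ be a sequence of Borel functions that is dense in the kernel of $\partial$.

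Let $\Gamma\subset\Omega$ be the set of all $(x,y)$ with $s(x)=s(y)$ and $u_C(x)-u_C(y)=\one_C(x,y)$ for all clopen $C$. Then $\Gamma$ is Borel and $P[\Gamma]=1$. The graph with edge set $\Gamma$ has no simple cycle. Indeed, the alternating sum of $\partial u_C$ along a cycle is zero, whereas $C$ can be chosen to contain exactly one of its edges.

Hence a simple path in $\Gamma$ is determined by its endpoints. By the Lusin--Souslin theorem, an injective Borel map has a Borel image and a Borel inverse (Kechris~\cite{Kechris}, Corollary~15.2). It follows that the set of connected pairs of vertices is Borel, and that the path between them is a Borel function of the pair.

\emph{Step 3: vertices with the same value of $s$ are almost surely connected.} Let $v\sim\lambda$, and let $\theta$ be independent of $v$ and uniform on $[0,1]$. Choose a Borel map $R$ such that $R(t,\theta)$ has the regular conditional distribution $\lambda[\,\cdot\,|\,s=t]$, and put $v'=R(s(v),\theta)$. Then $v'\sim\lambda$ and $s(v')=s(v)$ a.s. Consequently $u(v)=u(v')$ a.s.\ for every $u$ in the kernel of $\partial$. The formula
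\[
L(\partial u)=u(v)-u(v')
\]
therefore defines a linear map $L:L^0(P)\to L^0(\PP)$. It is continuous because $\partial$ is open. In particular, the family $\{Lg:|g|\le1\}$ is bounded in probability.

Let $\mathcal C_m$ be the partition of $\mathfrak C$ by the first $m$ coordinates, and put $N_m=\sum_{C\in\mathcal C_m}|L\one_C|$. The sequence $N_m$ is a.s.\ non-decreasing. As $L\one_C$ is an integer, $N_m\le\sum_{C\in\mathcal C_m}(L\one_C)^2$. For independent fair signs $\xi_C$ and real numbers $t_C$, the Paley--Zygmund inequality shows that $(\sum\xi_Ct_C)^2\ge\frac12\sum t_C^2$ with probability at least $1/12$. Applying this conditionally to $L(\sum\xi_C\one_C)$ gives
\[
\PP[N_m\ge2t^2]\ \le\ 12\sup_{|g|\le1}\PP[|Lg|\ge t],\qquad t>0.
\]
Hence $\sup_mN_m<\infty$ a.s.

Almost surely, $C\mapsto L\one_C$ is thus an additive integer-valued function of bounded variation on the clopen sets. By compactness it extends to a signed Borel measure $\sigma$ on $\mathfrak C$. The variation $|\sigma|$ is finite and integer-valued on clopen sets, so $\sigma$ has finite support. By the continuity of $L$ and the monotone class theorem,
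\begin{equation}\label{eq:repr}
Lg=\int g\,d\sigma\quad\text{a.s., for each bounded Borel function $g$ on $\mathfrak C$.}
\end{equation}
Taking $g=\one_{C\setminus\Gamma}$ for all clopen $C$ shows that a.s.\ the support of $\sigma$ lies in $\Gamma$. Now take $g=\partial\one_A$, extended by zero outside $\Omega$, for all $A$ in a countable algebra generating the Borel sets of $V$. Then \eqref{eq:repr} gives, almost surely,
\[
\delta_v-\delta_{v'}\ =\ \sum_{(x,y)}\sigma[\{(x,y)\}]\,(\delta_x-\delta_y).
\]
Evaluate both sides on the component of $v$ in the graph whose edges are the finitely many atoms of $\sigma$. The right-hand side gives zero, so $v'$ belongs to this component. Hence $v$ and $v'$ are a.s.\ connected in $\Gamma$.

\emph{Step 4: the limb system.} By Fubini's theorem there is a number $\theta_0$ such that $\lambda$-almost every vertex $v$ is connected to $r(v)=R(s(v),\theta_0)$. Let $V_0$ be the Borel set of these vertices. The map $r$ is constant on each component of $\Gamma$, because $s$ is. So $V_0$ is a union of components, and each of them is a tree containing its root $r(v)$.

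For $v\in V_0$ let $\ell(v)$ be the distance from $v$ to $r(v)$. If $\ell(v)\ge1$, let $p(v)$ be the next vertex on the path to $r(v)$. Put $\ell=0$ outside $V_0$. By Step~2 this is a Borel limb system. Every edge of $\Gamma$ with endpoints in $V_0$ joins a vertex to its parent, and these edges have $P$-measure $1$.
\end{proof}

\end{document}
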